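# Characterizing Asymptotic Normality of Correlation Matrices in General MANOVA Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal approximations for empirical correlation matrices are usually derived from finite fourth moments. We determine what is really needed. If Pearson's coefficient of an i.i.d. sample is asymptotically normal under any centring and norming, then either it tends to zero or both variances are finite. For finite variances, we give a necessary and sufficient condition for asymptotic normality of the whole matrix. At rate $\sqrt n$, it consists of a square-integrable influence function and tails of order $o(x^{-8/3})$ for the correlated components. Monte-Carlo, bootstrap and Taylor-based versions of the ANOVA-type test remain valid under this condition. Finally, we decide for every linear hypothesis and all nonsingular correlation matrices whether fourth moments are necessary. For equality of correlation matrices they are, unless the common matrix has a block with entries $\pm\operatorname{sech}(t_j-t_\ell)$.

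## 1 Motivation and Introduction

Most inference on correlation matrices rests on their asymptotic normality. The limiting covariance matrix was derived, e.g., in Nel (1985) and Browne and Shapiro (1986). On this basis, Sattler and Pauly (2022) constructed tests for general linear hypotheses in several groups. They assume finite fourth moments, as a $\sqrt n$-limit theorem for the empirical covariance matrix requires. Passing to correlations removes the scales, however, and it is not clear how much of this assumption is still needed.

For Student's statistic, the corresponding question was settled by Giné, Götze and Mason (1997). For correlation matrices, results without fourth moments exist when the dimension grows and the components are i.i.d., see Heiny and Parolya (2024), Li, Pan, Xie and Zhou (2024) and Heiny, Hu and Seo (2026). They concern spectral statistics, and the critical tail index there is 3. In fixed dimension, Pinelis and Molzon (2016) proved Berry–Esseen bounds for Pearson's coefficient under sixth moments. They also described the distributions on two lines for which its asymptotic variance vanishes.

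It is known that variables entering only the remainder of an expansion need fewer moments. This was used by Bhattacharya and Ghosh (1988) for functions of means and by Giné and Zinn (1992) for U-statistics, and our sufficiency proof follows the same idea. The main task here is necessity, with dependent components, arbitrary norming and no assumption on the tails. We are not aware of an earlier result of this kind, even for a single coefficient.

Section 2 introduces the model, and Section 3 contains the characterization. Its consequences for the tests are given in Section 4. Section 5 identifies the hypotheses that require fourth moments, and examples follow in Section 6. The proofs are collected in the appendix.

## 2 Statistical Model and Hypotheses

We observe independent vectors $\mathbf X_{ik}\in\mathbb R^d$, $i=1,\dots,a$, $k=1,\dots,n_i$, identically distributed within each group. The dimension $d\ge2$ is fixed, and no component is almost surely constant. With $N=\sum_i n_i$, statements about several groups assume

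**(A1)** $n_i/N\to\kappa_i\in(0,1]$ as $N\to\infty$.

For a single group we drop the index $i$ and write $\mathbf X=(X_1,\dots,X_d)^\top$ for a generic observation. The scatter matrix is $S=\sum_{k\le n}(\mathbf X_k-\overline{\mathbf X})(\mathbf X_k-\overline{\mathbf X})^\top$. The vector $\widehat{\mathbf r}$ has entries $\widehat r_{j\ell}=S_{j\ell}/\sqrt{S_{jj}S_{\ell\ell}}$, $j<\ell$, and is written $\widehat\rho_n$ if $d=2$. No moments are needed to define it.

If the variances are finite, let $\mathbf Z$ be the componentwise standardized observation, $R$ its correlation matrix and $\mathbf r=(r_{j\ell})_{j<\ell}$. The influence function $\psi=\psi_R$ of $\widehat{\mathbf r}$ has components
$$\psi_{j\ell}(\mathbf z)=z_jz_\ell-\tfrac12r_{j\ell}(z_j^2+z_\ell^2).$$
It satisfies $\mathbb E\psi(\mathbf Z)=\mathbf 0$, and we put $\overline\psi=n^{-1}\sum_k\psi(\mathbf Z_k)$. Component $j$ is called *linked* if $0<|r_{j\ell}|<1$ for some $\ell$.

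Let $\widehat\psi_k=\psi_{\widehat R}(\widehat{\mathbf Z}_k)$, where $\widehat{\mathbf Z}_k$ is standardized empirically. The covariance estimator of Sattler and Pauly (2022) is
$$\widehat\Upsilon=\widehat M\widehat\Sigma\widehat M^\top=\frac1{n-1}\sum_k\widehat\psi_k\widehat\psi_k^\top .$$
Here $\widehat\Sigma$ is the empirical covariance matrix of the centred cross-products, and $\widehat M$ is the Jacobian of the map from covariances to correlations at the sample value.

The hypotheses are $\mathcal H_0:C\mathbf r=\sum_iC_i\mathbf r_i=\boldsymbol\zeta$ with $C\ne0$. They include

- **(a)** homogeneity, $R_1=\dots=R_a$, where $C=P_a\otimes I$ and $P_a$ is the centring matrix;
- **(b)** uncorrelatedness, $R_1=I_d$;
- **(c)** a prescribed matrix, $R_1=R$;
- **(d)** equality of all correlations within one group.

## 3 Characterization of asymptotic normality

Throughout, centrings $c_n,\mathbf c_n$ and normings $\sigma_n>0$ are deterministic. The first result makes no moment assumption.

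**Theorem 3.1.** *Let $d=2$ and suppose that $(\widehat\rho_n-c_n)/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ for some $c_n$ and $\sigma_n$. Then $\widehat\rho_n\xrightarrow{\mathcal P}0$, or both components have finite variance.*

The first alternative cannot be omitted. If $X_2$ is normal and independent of $X_1$, then $\sqrt n\,\widehat\rho_n$ is asymptotically standard normal for every distribution of $X_1$. Apart from the case of vanishing limits, the problem is thus reduced to finite variances, where we solve it in every dimension.

**Theorem 3.2.** *Let all variances be finite and $\Lambda\neq0$. Then $(\widehat{\mathbf r}-\mathbf c_n)/\sigma_n\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\Lambda)$ if and only if*

- **(B1)** $\overline\psi/\sigma_n\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\Lambda)$,
- **(B2)** $nP(Z_j^2>n\sqrt{\sigma_n})\to0$ *for every linked component $j$,*
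- **(B3)** $\mathbf c_n-\mathbf r=o(\sigma_n)$.

Condition (B1) is the classical domain-of-attraction condition for the i.i.d. vectors $\psi(\mathbf Z_k)$, and it forces $\sigma_n=n^{-1/2+o(1)}$. By (B2), no norming can therefore give a normal limit unless the linked components have all moments of order below $8/3$. For the usual rate we obtain the following form, in which normal limits may be degenerate.

**Corollary 3.3.** *Let all variances be finite. The following are equivalent.*

1. *For some $\mathbf c_n$, the sequence $\sqrt n(\widehat{\mathbf r}-\mathbf c_n)$ is tight and all its limit points are normal.*
2. *$\sqrt n(\widehat{\mathbf r}-\mathbf r)\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\Upsilon)$ for some $\Upsilon$.*
3. *$\mathbb E\|\psi(\mathbf Z)\|^2<\infty$, and $x^{8/3}P(|Z_j|>x)\to0$ as $x\to\infty$ for every linked $j$.*

*In this case $\Upsilon=\operatorname{Cov}\psi(\mathbf Z)$.*

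Comparing groups does not relax the condition.

**Corollary 3.4.** *Let $a\ge2$, let all variances be finite, and let each $n_i$ pass through all sufficiently large integers. Then $\sqrt N(P_a\otimes I)(\widehat{\mathbf r}-\mathbf r)$ has a normal limit if and only if every group satisfies condition 3 of Corollary 3.3.*

**Remark 3.5.** The exponent $8/3$ comes from the second-order term that Sattler and Pauly (2022) use as a small-sample correction. Let $s_j^2$ be the empirical variance of $Z_j$, with divisor $n$. Since $2s_js_\ell=s_j^2+s_\ell^2-(s_j-s_\ell)^2$, we have the exact identity
$$s_js_\ell(\widehat r_{j\ell}-r_{j\ell})=\overline\psi_{j\ell}-\psi_{j\ell}(\overline{\mathbf Z})+\tfrac12r_{j\ell}(s_j-s_\ell)^2.\tag{1}$$
For $r_{j\ell}\neq0$, the last term is negligible at rate $\sqrt n$ when $s_j-s_\ell=o_P(n^{-1/4})$. This corresponds to observations of size $o_P(n^{3/8})$.

## 4 Resampling Procedures and Taylor approximation

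With $\widehat\Omega=\sum_in_i^{-1}C_i\widehat\Upsilon_iC_i^\top$, the ANOVA-type statistic is
$$ATS=\|C\widehat{\mathbf r}-\boldsymbol\zeta\|^2/\operatorname{tr}\widehat\Omega .$$
Sattler and Pauly (2022) compare it with the conditional $(1-\alpha)$-quantile of one of the following variables.

- The *Monte-Carlo* version uses $\|\mathbf G\|^2/\operatorname{tr}\widehat\Omega$ with $\mathbf G\sim\mathcal N(\mathbf 0,\widehat\Omega)$.
- The *parametric bootstrap* obtains $\mathbf G$ from the means of $n_i$ draws from $\mathcal N(\mathbf 0,\widehat\Upsilon_i)$ and re-estimates the trace from these draws.
- The *Taylor-based* version replaces $\mathbf G$ in the Monte-Carlo version by $\sum_iC_i\{n_i^{-1/2}\widehat M_i\mathbf Y_i+n_i^{-1}f_i(\mathbf Y_i)\}$. Here $\mathbf Y_i\sim\mathcal N(\mathbf 0,\widehat\Sigma_i)$, and $f_i$ is the second-order Taylor term of the map from covariances to correlations at the sample value.

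Without fourth moments, $\widehat\Sigma_i$ diverges. Nevertheless, none of the procedures has to be changed.

**Theorem 4.1.** *Let all variances be finite and assume one of the following.*

1. *Every group is asymptotically normal in the sense of Theorem 3.2, with its own norming and with $C_i\Lambda_iC_i^\top\neq0$.*
2. *$x^{8/3}P(\|\mathbf Z_{i1}\|>x)\to0$ for all $i$, and $0<\sum_i\mathbb E\|C_i\psi_{R_i}(\mathbf Z_{i1})\|^2<\infty$.*

*Then, under $\mathcal H_0$, the rejection probability of each of the three tests tends to $\alpha$. In case 2, $\sqrt NC(\widehat{\mathbf r}-\mathbf r)$ is asymptotically normal.*

## 5 Hypotheses requiring fourth moments

Whether these conditions are weaker than finite fourth moments is decided by a system of quadratic equations.

**Theorem 5.1.** *Fix $C$ and positive definite correlation matrices $R_1,\dots,R_a$. Consider distributions with finite variances and these correlation matrices, and fix a group $i$.*

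1. *If $C_i\psi_{R_i}(\mathbf z)\ne\mathbf 0$ for all $\mathbf z\ne\mathbf 0$, then tightness of $\sqrt NC(\widehat{\mathbf r}-\mathbf r)$ implies $\mathbb E\|\mathbf X_{i1}\|^4<\infty$.*
2. *Otherwise, there are distributions with positive densities and $\mathbb E\|\mathbf X_{i1}\|^3=\infty$ that satisfy case 2 of Theorem 4.1.*

For hypotheses (a)–(c), the equation reduces to $\psi_R(\mathbf z)=\mathbf 0$, which can be solved explicitly. By the *blocks* of $R$ we mean the principal submatrices given by the connected components of the graph of nonzero correlations.

**Lemma 5.2.** *The equation $\psi_R(\mathbf z)=\mathbf 0$ has a nonzero solution if and only if some block of $R$ has the form*
$$r_{j\ell}=e_je_\ell\operatorname{sech}(t_j-t_\ell),\qquad e_j\in\{-1,1\},\ t_j\in\mathbb R.\tag{2}$$

Every block of size one or two has this form. For size $m\ge3$, formula (2) provides only $m-1$ parameters for $m(m-1)/2$ correlations. Hence for (a) and (c), fourth moments are never necessary if $d=2$, while they are necessary for almost every $R$ if $d\ge3$.

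They are never necessary for (b), nor for (d), where $\mathbf z=(1,\dots,1)^\top$ is a solution. The same holds if $\operatorname{rank}C_i\le2$ and $d\ge3$. Indeed, two quadratic forms in at least three variables without a common nontrivial zero have a positive definite linear combination (Calabi, 1964), which contradicts $\mathbb E\psi(\mathbf Z)=\mathbf 0$.

## 6 Illustrative Examples

We take the simulation model of Sattler and Pauly (2022) with unit variances, $\mathbf X=R^{1/2}\boldsymbol\eta$. Here $r_{j\ell}=\rho^{|j-\ell|}$ with $0<\rho<1$, and $\boldsymbol\eta$ has independent standardized $t_\nu$ components, $\nu>2$.

For $d=2$, direct calculation gives $\psi(\mathbf Z)=(1-\rho^2)\eta_1\eta_2$. Therefore
$$\sqrt n(\widehat\rho_n-\rho)\xrightarrow{\mathcal D}\mathcal N\big(0,(1-\rho^2)^2\big)\quad\text{if and only if}\quad\nu>8/3 .$$
In particular, the normal-theory limit and the three tests are valid for $t_3$ errors. For $\nu\le8/3$, no centring and norming yields a nondegenerate normal limit, although the influence function still has variance $(1-\rho^2)^2$.

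For $d\ge3$ the answer changes. Under (2), $r_{12}=r_{23}=\rho$ would force $r_{13}\in\{1,\rho^2/(2-\rho^2)\}$, whereas $r_{13}=\rho^2$. Thus $\sqrt n(\widehat{\mathbf r}-\mathbf r)$ is tight if and only if $\nu>4$.

## 7 Conclusion & Outlook

We characterized asymptotic normality of empirical correlation matrices under finite variances, and showed that finite variances are automatic for an asymptotically normal coefficient that does not tend to zero. The ANOVA-type tests work under the same conditions, as long as the limit of the contrast does not vanish. Whether these conditions amount to fourth moments depends on the hypothesis and on the correlation matrix itself.

Two questions are not answered here. One is the characterization for coefficients that tend to zero while a variance is infinite. The other is whether the studentized statistic can have its usual limit when $\widehat{\mathbf r}$ is not asymptotically normal.

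# Appendix

## A Auxiliary results

Quantities that are undefined on events of vanishing probability are set to zero there. We use the following classical facts for i.i.d. vectors $\mathbf V_k$, see Gnedenko and Kolmogorov (1954) and Feller (1971).

- **(F1)** Let $\mathbb E\mathbf V=\mathbf 0$ and $b_n^{-1}\sum_{k\le n}\mathbf V_k\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\Lambda)$ with $\Lambda\ne0$. Then $b_n$ is regularly varying with index $1/2$, $\liminf b_n/\sqrt n>0$, and $b_n^{-2}\sum_k\mathbf V_k\mathbf V_k^\top\xrightarrow{\mathcal P}\Lambda$.
- **(F2)** If $b_n\to\infty$ and $b_n^{-1}\sum_k\mathbf V_k$ has a normal limit, possibly degenerate, then $nP(\|\mathbf V\|>\varepsilon b_n)\to0$ for all $\varepsilon>0$.
- **(F3)** Weak limits of row sums of arrays with i.i.d. entries in each row, and row lengths tending to infinity, are infinitely divisible.
- **(F4)** For i.i.d. real $V,V'$ with median $m$, we have $P(|V-m|>x)\le2P(|V-V'|>x)$.

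**Lemma A.1.** *Let $\mathbb E\mathbf V=\boldsymbol\mu$, let $g$ be real and continuously differentiable near $\boldsymbol\mu$, and let $\nabla g(\boldsymbol\mu)^\top\mathbf V$ have infinite variance. Then $\sup_xP(\sqrt n|g(\overline{\mathbf V})-x|\le K)\to0$ for every $K$.*

*Proof.* Fix a large $M$ and put
$$\Delta=n^{-1}\sum_k\{\mathbf V_k-\mathbb E(\mathbf V\mid\|\mathbf V\|\le M)\}\,1\{\|\mathbf V_k\|\le M\}.$$
Condition on the indicators and on all observations of norm greater than $M$. This fixes $\overline{\mathbf V}-\Delta$. Moreover,
$$\sqrt n\{g(\overline{\mathbf V})-g(\overline{\mathbf V}-\Delta)\}=\sqrt n\,\nabla g(\boldsymbol\mu)^\top\Delta+o_P(1).$$
The conditional limit is normal with variance $v_M=P(\|\mathbf V\|\le M)\operatorname{Var}(\nabla g(\boldsymbol\mu)^\top\mathbf V\mid\|\mathbf V\|\le M)$. The upper limit of the supremum is therefore at most $2K/\sqrt{2\pi v_M}$, and $v_M\to\infty$ as $M\to\infty$. ∎

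For a positive definite $2\times2$ matrix $S$, put $\rho(S)=S_{12}/\sqrt{S_{11}S_{22}}$ and
$$\tau(S)=\frac{S_{12}}{\sqrt{\det S}}=\frac{\rho(S)}{\sqrt{1-\rho(S)^2}}.$$
A single outlier can leave a correlation unchanged. Among four outliers, however, some single one or some pair must move it.

**Lemma A.2.** *For every $\rho_0>0$ there is $\eta>0$ with the following property. Let $|\rho(S)|\ge\rho_0$, $0<\varepsilon\le1$ and $y_i^\top S^{-1}y_i\ge\varepsilon$ for $i=1,\dots,4$. Put $S_A=S+\sum_{i\in A}y_iy_i^\top$. Then $|\tau(S_A)/\tau(S)-1|>\eta\varepsilon^2$ for some $A$ with $|A|\le2$.*

*Proof.* Put $w_i=S^{-1/2}y_i$, $M_A=I+\sum_{i\in A}w_iw_i^\top$ and $\phi(M)=(S^{1/2}MS^{1/2})_{12}/S_{12}$. The functional $\phi$ is linear, with $\phi(I)=1$ and $|\phi(vw^\top)|\le\|v\|\|w\|/\rho_0$. Suppose the assertion fails for a small $\eta$. Then
$$\phi(M_A)=(1+O(\eta\varepsilon^2))\sqrt{\det M_A},\qquad|A|\le2,\tag{3}$$
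where all implied constants depend only on $\rho_0$.

Let $\lambda_i=\phi(w_iw_i^\top)$. For $A=\{i\}$, (3) reads $1+\lambda_i=(1+O(\eta\varepsilon^2))\sqrt{1+\|w_i\|^2}$. Hence $\lambda_i\ge\varepsilon/4$, and so $\varepsilon(1+\lambda_i)\le5\lambda_i$. The vectors $v_i=w_i/\sqrt{\lambda_i}$ then satisfy
$$\phi(v_iv_i^\top)=1,\qquad\|v_i\|^2=(2+\lambda_i)(1+O(\eta))\ge1 .$$

Let $p_{ij}=\det(v_i,v_j)$. We have
$$\det M_{\{i,j\}}-\det M_{\{i\}}-\det M_{\{j\}}+1=\lambda_i\lambda_jp_{ij}^2,$$
while the same alternating sum of the $\phi(M_A)^2$ equals $2\lambda_i\lambda_j$. For $\lambda_i\ge\lambda_j$, (3) thus gives
$$|p_{ij}^2-2|=O(\eta\varepsilon^2)\frac{(1+\lambda_i)^2}{\lambda_i\lambda_j}=O(\eta)\frac{\|v_i\|^2}{\|v_j\|^2}.$$

Write $v_i=\gamma v_j+u$ with $u\perp v_j$, so that $\|u\|\le|p_{ij}|$. From
$$1=\phi(v_iv_i^\top)\ge\gamma^2-(2|\gamma p_{ij}|+p_{ij}^2)/\rho_0$$
we get $\gamma^2=O(1+p_{ij}^2)$, and therefore $\|v_i\|^2/\|v_j\|^2=O(1+p_{ij}^2)$. It follows that $p_{ij}^2=2+O(\eta)$ for all $i\ne j$.

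In the Plücker identity $p_{12}p_{34}-p_{13}p_{24}+p_{14}p_{23}=0$, each of the three terms is now $\pm2+O(\eta)$. This is impossible for small $\eta$. ∎

**Lemma A.3.** *Let $d=2$ and let the distribution not be concentrated on a line. Suppose that along an infinite set $\mathcal I\subset\mathbb N$,*
$$0<\rho_0\le|c_n|<1,\qquad\widehat\rho_n-c_n=O_P(\sigma_n),\qquad\varepsilon_n:=\frac{\sigma_n}{1-|c_n|}+\frac1n\to0 .$$
*Fix $j$ and put $U=X_j^2$, $u_n=\inf\{u:P(U>u)\le1/n\}$ and $m_n=\mathbb E\min(U,u_n)$. Then, along $\mathcal I$,*
$$\frac{m_{2n}}{m_n}=1+O(\sqrt{\varepsilon_n}),\qquad\frac{\sum_{k\le n}U_k}{nm_n}\xrightarrow{\mathcal P}1,$$
*and $S_{jj}/A_{nj}\xrightarrow{\mathcal P}1$ for suitable constants $A_{nj}$.*

*Proof.* Fix an integer $q\ge2$. The set $G=\{\mathbf x:x_j^2\ge u_{qn}\}$ has probability $p\ge1/(qn)$. Draw $\xi_1,\dots,\xi_4$ independently from the conditional distribution on $G$, independently of the data. For $|A|\le2$, replace the last $|A|$ observations by $\xi_i$, $i\in A$, and call the resulting scatter matrix $\widetilde S_A$.

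We first use a contiguity argument. Let $B$ count the original observations in $G$. By averaging over positions, a permutation-invariant event $E$ has probability at most $2\mathbb E[1_E(B/np)^{|A|}]$ under the modified sample. Since $np\ge1/q$, the fourth moment of $B/np$ is bounded. The bound is therefore $O(\sqrt{P(E)})$. Hence $\rho(\widetilde S_A)=c_n+O_P(\sigma_n)$, which gives
$$\tau(\widetilde S_A)/\tau(\widetilde S_\emptyset)=1+O_P(\varepsilon_n).\tag{4}$$

Let $S^\circ$ and $\overline{\mathbf X}^\circ$ belong to the first $n-2$ observations. Put $y_i=\xi_i-\overline{\mathbf X}^\circ$ and $S_A=S^\circ+\sum_{i\in A}y_iy_i^\top$. If $y,y'$ are the deviations of the last two points of the modified sample from $\overline{\mathbf X}^\circ$, then
$$\widetilde S_A=S^\circ+yy^\top+y'y'^\top-n^{-1}(y+y')(y+y')^\top.$$
A point that was not replaced has $y^\top(S^\circ)^{-1}y=O_P(1/n)$. This follows from the Sherman–Morrison formula, because the leverages of $n-1$ exchangeable centred points sum to 2. Consequently,
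$$(1-2/n)S_A\preceq\widetilde S_A\preceq(1+O_P(1/n))S_A .$$
As the correlations stay away from zero, the determinants and the off-diagonal entries of the two matrices agree up to factors $1+O_P(1/n)$. So (4) also holds for the $S_A$.

Lemma A.2 now yields $\min_iy_i^\top(S^\circ)^{-1}y_i=O_P(\sqrt{\varepsilon_n})$. Since $y_{ij}^2\le S^\circ_{jj}\,y_i^\top(S^\circ)^{-1}y_i$, we obtain
$$u_{qn}\le2\min_iy_{ij}^2+2(\overline X^\circ_j)^2=O_P(\sqrt{\varepsilon_n})\sum_{k\le n}U_k .$$
By Markov's inequality, $P(\sum_kU_k\le8nm_n)\ge(1-1/n)^n-1/8\ge1/8$. Hence $u_{qn}=O(\sqrt{\varepsilon_n}\,nm_n)$, and
$$0\le m_{qn}-m_n\le u_{qn}/n=O(\sqrt{\varepsilon_n})\,m_n .$$

The sum $\sum_k\min(U_k,u_{qn})$ has mean $nm_{qn}\sim nm_n$ and variance at most $nu_{qn}m_{qn}=o(n^2m_n^2)$. It differs from $\sum_kU_k$ with probability at most $1/q$. Letting $q\to\infty$ proves the second assertion.

If $\mathbb EU<\infty$, the last assertion is the law of large numbers. Otherwise $\overline U\to\infty$ almost surely, and for every $M$,
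$$|\overline X_j|\le M+\Big(\overline U\cdot n^{-1}\#\{k:|X_{kj}|>M\}\Big)^{1/2}.$$
Thus $\overline X_j^2/\overline U\to0$, and we can take $A_{nj}=nm_n$. ∎

Next we compare a sample with its two halves, as in the classical theory of stable limits. Call a sequence $\delta_n$ *admissible* if $n\delta_n\to\infty$, $\delta_n\le n^{-3/4}$ and $\delta_{2n}\le0.7\,\delta_n$. One example is $n^{-3/4}$, and $n\delta_n$ can be made to grow arbitrarily slowly. Put
$$h_n=\max(\sigma_n,\delta_n),\qquad H_n=\max(h_n,h_{2n}),\qquad L_n=\log(S_{11}/S_{22}).$$
Single and double primes refer to the two halves of a sample of size $2n$.

**Lemma A.4.** *Let $d=2$ and $\sigma_n\to0$. Suppose that $T_n=(\widehat\rho_n-c_n)/\sigma_n$ is tight and that all its limit points are centred normal, possibly degenerate. Suppose also that $S_{jj}/A_{nj}\xrightarrow{\mathcal P}1$ for $j=1,2$ along $\mathcal I$. Then, for every admissible $\delta_n$ and along $\mathcal I$,*
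$$|c_n|(L'-L'')^2=o_P(H_n),\qquad c_{2n}-c_n=o(H_n).$$
*If $T_n$ converges to a nondegenerate limit, then $h_{2n}\le\frac34h_n$ for all large $n\in\mathcal I$.*

*Proof.* Let $\Delta=\overline{\mathbf X}'-\overline{\mathbf X}''$. Since the differences $X'_{kj}-X''_{kj}$ are independent and symmetric,
$$n^2\Delta_j^2=O_P(1)\sum_k(X'_{kj}-X''_{kj})^2\le O_P(1)\{2S'_{jj}+2S''_{jj}+n\Delta_j^2\}.$$
Therefore
$$n\Delta_j^2=O_P(A_{nj}/n).\tag{5}$$
The pooled scatter matrix is $S'+S''+\frac n2\Delta\Delta^\top$, so $\widehat\rho_{2n}=\rho(S'+S'')+O_P(1/n)$.

Let $\theta$ be the signed angle between the two vectors $(\sqrt{S'_{jj}},\sqrt{S''_{jj}})$, $j=1,2$. Then, exactly,
$$\rho(S'+S'')=\{w\widehat\rho'+(1-w)\widehat\rho''\}\cos\theta,\qquad w=\frac{\sqrt{S'_{11}S'_{22}}}{\sqrt{S'_{11}S'_{22}}+\sqrt{S''_{11}S''_{22}}}\xrightarrow{\mathcal P}\frac12 .$$
Here $\theta=\arctan e^{x_1}-\arctan e^{x_2}$ with $x_j=\frac12\log(S'_{jj}/S''_{jj})\xrightarrow{\mathcal P}0$. Thus $\theta=(1+o_P(1))(L'-L'')/4$, and
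$$\frac{1+o_P(1)}{32}\,c_n(L'-L'')^2=c_n-c_{2n}+\sigma_n\frac{T'+T''}2-\sigma_{2n}T_{2n}+o_P(H_n).\tag{6}$$

Put $\gamma_n=\max(H_n,|c_{2n}-c_n|)$ and $W_n=\sqrt{|c_n|/\gamma_n}\,(L'-L'')$. By (6), $W_n$ is tight. For each limit point $W$, the variable $W^2/32$ is bounded by one plus the absolute values of three normal variables. Hence, for some $K$,
$$P(|W|>x)\le Ke^{-x^4/K}.\tag{7}$$

We claim that $W$ is infinitely divisible. Let $\lambda_n$ and $\mu_{nj}$ be medians of $L_n$ and $\overline X_j$. By (F4), $\sqrt{|c_n|/\gamma_n}\,(L'-\lambda_n)$ is tight. Since $e^{\lambda_n}A_{n2}/A_{n1}\to1$,
$$L'-\lambda_n=(1+o_P(1))\,(S'_{11}-e^{\lambda_n}S'_{22})/A_{n1}.$$
By (F4) and (5), the last quotient equals $\sum_kg_n(\mathbf X'_k)+O_P(1/n)$, where
$$g_n(\mathbf x)=\{(x_1-\mu_{n1})^2-e^{\lambda_n}(x_2-\mu_{n2})^2\}/A_{n1}.$$
So $W_n=\sqrt{|c_n|/\gamma_n}\sum_k\{g_n(\mathbf X'_k)-g_n(\mathbf X''_k)\}+o_P(1)$, and (F3) proves the claim.

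As $W$ is symmetric, the Lévy–Khinchin formula and $\cosh x-1\ge x^2/2$ give $\log\mathbb Ee^{sW}\ge s^2\operatorname{Var}(W)/2$. By (7), the left side is $O(s^{4/3})$ as $s\to\infty$. Hence $W=0$.

Now divide (6) by $\gamma_n$, pass to joint subsequential limits and take expectations. This gives $c_{2n}-c_n=o(\gamma_n)$. So $\gamma_n=H_n$ eventually, and the first two assertions follow.

What remains of (6) is $\sigma_{2n}T_{2n}=\sigma_n(T'+T'')/2+o_P(H_n)$. For a nondegenerate limit, comparing variances yields $\sigma_{2n}=\sigma_n/\sqrt2+o(H_n)$. Together with $\delta_{2n}\le0.7\,\delta_n$, this proves the last assertion. ∎

**Lemma A.5.** *Let all variances be finite, and let $b_n=n\sigma_n$ be regularly varying with index $1/2$ and $\liminf b_n/\sqrt n>0$. Suppose that the pair $(j,\ell)$ satisfies one of the following:*

1. *the limit in (B2) holds for both components;*
2. *$r_{j\ell}=0$, $\sum_k\psi_{j\ell}(\mathbf Z_k)=O_P(b_n)$ and $\sum_k\psi_{j\ell}(\mathbf Z_k)^2=O_P(b_n^2)$;*
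3. *$|r_{j\ell}|=1$.*

*Then, with $\mathbf Y\sim\mathcal N(\mathbf 0,\widehat\Sigma)$ given the data,*
$$\widehat r_{j\ell}-r_{j\ell}=\overline\psi_{j\ell}+o_P(\sigma_n),\qquad\sum_k\{\widehat\psi_{k,j\ell}-\psi_{j\ell}(\mathbf Z_k)\}^2=o_P(b_n^2),\qquad f_{j\ell}(\mathbf Y)=o_P(b_n).$$

*Proof.* We may standardize with divisor $n$, since this only changes factors $1+O(1/n)$. Let $Y_{jj},Y_{j\ell},Y_{\ell\ell}$ be the entries of $\mathbf Y$ on the empirically standardized scale, and put $Q=Y_{j\ell}-\widehat r_{j\ell}(Y_{jj}+Y_{\ell\ell})/2$. Expanding $(\widehat r_{j\ell}+Y_{j\ell})/\sqrt{(1+Y_{jj})(1+Y_{\ell\ell})}$ gives
$$f_{j\ell}(\mathbf Y)=-\tfrac12Q(Y_{jj}+Y_{\ell\ell})+\tfrac18\widehat r_{j\ell}(Y_{jj}-Y_{\ell\ell})^2.\tag{8}$$
The three entries have conditional variances $O(F_n/n)$, where $F_n=\sum_k(\widehat Z_{kj}^4+\widehat Z_{k\ell}^4)$.

*Case 1.* The sequence $\beta_n=n\sqrt{\sigma_n}$ is regularly varying with index $3/4$. Choose $\pi$ regularly varying with index $-4/3$ and $n\pi(\beta_n)\to1$. Let $V$ be one of $Z_j^2-1$, $Z_\ell^2-1$ and $Z_jZ_\ell-r_{j\ell}$. Then $P(|V|>x)=o(\pi(x))$, and Karamata's theorem gives
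$$\mathbb E(V^2;|V|\le x)=o(x^2\pi(x)),\qquad\mathbb E(|V|;|V|>x)=o(x\pi(x)).$$
Truncation at $\beta_n$ yields $\sum_kV_k=o_P(\beta_n)$ and $\sum_kV_k^2=o_P(\beta_n^2)=o_P(nb_n)$.

So the empirical first and second moments of the pair have errors $o_P(\sqrt{\sigma_n})$, and $F_n=o_P(nb_n)$. The first assertion follows from (1), and the third from (8). For the second, note that the $k$th difference is at most $o_P(\sqrt{\sigma_n})(1+Z_{kj}^2+Z_{k\ell}^2)$ in absolute value, uniformly in $k$, and that $\sigma_n\cdot nb_n=b_n^2$.

*Case 2.* Identity (1) gives the first assertion and $\widehat r_{j\ell}=O_P(b_n/n)$. Finite variances imply $F_n=o_P(n^2)$. Uniformly in $k$, the $k$th difference is bounded by
$$o_P(1)|Z_{kj}Z_{k\ell}|+O_P(n^{-1/2})(1+|Z_{kj}|+|Z_{k\ell}|)+|\widehat r_{j\ell}|(\widehat Z_{kj}^2+\widehat Z_{k\ell}^2),$$
which gives the second assertion. The conditional variance of $Q$ is a diagonal entry of $\widehat\Upsilon$ and hence $O_P(b_n^2/n)$. Since $Y_{jj}$ and $Y_{\ell\ell}$ are $o_P(\sqrt n)$, (8) gives the third.

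*Case 3.* Here $Z_\ell=\pm Z_j$, and all expressions vanish. ∎

## B Proofs of the main results

*Proof of Theorem 3.1.* Since $|\widehat\rho_n|\le1$ and the normal law has full support, $\sigma_n=o(1-|c_n|)$. The distribution is not concentrated on a line, because $\widehat\rho_n$ would then be constant with probability tending to one.

Suppose that $\widehat\rho_n$ does not tend to zero. Choose $\rho_0>0$ with $\limsup|c_n|>2\rho_0$, and put $\mathcal I=\{n:|c_n|\ge\rho_0\}$. Lemma A.3 applies along $\mathcal I$, and hence so does Lemma A.4 with $\delta_n=n^{-3/4}$. For all large $n\in\mathcal I$ we get
$$h_{2n}\le\tfrac34h_n,\qquad|c_{2n}-c_n|\le h_n .$$
Choose a large $n_0$ with $|c_{n_0}|\ge2\rho_0$ and $4h_{n_0}\le\rho_0$. By induction, all $n_s=2^sn_0$ lie in $\mathcal I$, and $h_{n_s}\le(3/4)^sh_{n_0}$. Lemma A.3 gives $m_{n_{s+1}}/m_{n_s}\to1$, so $m_{n_s}=e^{o(s)}$ for both components.

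The scatter matrix dominates that of the observations in a fixed large ball, whose conditional covariance matrix is positive definite. Thus $n^2/\det S=O_P(1)$. Together with $S_{jj}=O_P(nm_n)$, this gives
$$(1-\widehat\rho_{n_s}^2)^{-1}=S_{11}S_{22}/\det S=O_P(e^{o(s)}).$$
Since $(1-|\widehat\rho_n|)/(1-|c_n|)\xrightarrow{\mathcal P}1$, it follows that $\varepsilon_{n_s}\le(3/4)^se^{o(s)}$. Hence $\sum_s\sqrt{\varepsilon_{n_s}}<\infty$, and $m_{n_s}$ is bounded by Lemma A.3. Because $m_n\uparrow\mathbb EX_j^2$, both variances are finite. ∎

*Proof of Theorem 3.2 and Corollary 3.3.*

**Sufficiency.** Assume (B1) and (B2), or condition 3 of the corollary with $\sigma_n=n^{-1/2}$. For this norming, (B2) is equivalent to $x^{8/3}P(|Z_j|>x)\to0$. By (F1), or by square integrability, every pair falls under a case of Lemma A.5. Thus $\widehat{\mathbf r}-\mathbf r=\overline\psi+o_P(\sigma_n)$. This proves sufficiency in the theorem, and the implication from 3 to 2 in the corollary. Clearly 2 implies 1.

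**Necessity.** We treat two situations together:

- **(I)** the convergence in Theorem 3.2 holds;
- **(II)** $\sigma_n=n^{-1/2}$ and condition 1 of the corollary holds.

In (II) we recentre at the componentwise medians, so that all limit points are centred. In both situations $\sigma_n\to0$ and $\mathbf c_n\to\mathbf r$. We work with the standardized observations and fix an admissible $\delta_n$.

*Step 1: linearization.* Lemma A.4 applies to every pair, with $\mathcal I=\mathbb N$. We have $h_{2n}\le\frac34h_n$ for large $n$. In (I) this follows from a component with nondegenerate limit, and in (II) it is immediate. Summing $\mathbf c_{2n}-\mathbf c_n=o(h_n)$ over $n,2n,4n,\dots$ gives
$$\mathbf c_n-\mathbf r=o(h_n).\tag{9}$$

Let $r_{j\ell}\ne0$, and let $\lambda_n$ be a median of $L_n=\log(s_j^2/s_\ell^2)$. Lemma A.4 and (F4) give $L_n-\lambda_n=o_P(\sqrt{h_n})$. Up to $O_P(1/n)$, the variable $L_{2n}$ equals $\log\{(S'_{jj}+S''_{jj})/(S'_{\ell\ell}+S''_{\ell\ell})\}$, which lies between $L'$ and $L''$. Hence $\lambda_{2n}-\lambda_n=o(\sqrt{h_n})$. Since $\lambda_n\to0$, the same summation yields $\lambda_n=o(\sqrt{h_n})$. With $D=Z_j^2-Z_\ell^2$, we conclude that
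$$s_j-s_\ell=o_P(\sqrt{h_n}),\qquad\overline D=o_P(\sqrt{h_n}).\tag{10}$$
By (9), $\widehat{\mathbf r}-\mathbf r=O_P(h_n)$. Inserting this and (10) into (1) gives
$$\widehat{\mathbf r}-\mathbf c_n=\overline\psi+o_P(h_n).\tag{11}$$

*Step 2: in (I), $\psi(\mathbf Z)$ is not almost surely zero.* Suppose it is. Then (11) forces $\sigma_n=o(h_n)$, so $h_n=\delta_n$ eventually, for every admissible $\delta_n$. Take a pair with nondegenerate limit, so that $|r_{j\ell}|<1$.

If $r_{j\ell}\ne0$, then (10) gives $n\overline D^2=o_P(n\delta_n)$, however slowly $n\delta_n$ grows. By Lemma A.1, $\mathbb ED^2<\infty$. Hence (1) yields
$$n(\widehat r_{j\ell}-r_{j\ell})\xrightarrow{\mathcal D}-\psi_{j\ell}(G_1,G_2)+\tfrac18r_{j\ell}G_3^2$$
for a centred normal vector $(G_1,G_2,G_3)$. If $r_{j\ell}=0$, the same holds without the last term.

This quadratic form is not zero, since $\psi_{j\ell}$ takes both signs and $(G_1,G_2)$ is nondegenerate. It is therefore nondegenerate and has a moment generating function that is not finite everywhere. So it is not normal, which contradicts the convergence of types theorem.

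*Step 3: conclusion.* In (I), (11) gives $\overline\psi=O_P(h_n)$. By Step 2 and the central limit theorem or Lemma A.1, $\liminf\sqrt n\,h_n>0$. Thus $h_n=\sigma_n$ eventually, and (11) and (9) give (B1) and (B3). In (II), $h_n=\sigma_n$ holds by definition, and (11) with Lemma A.1 gives $\mathbb E\|\psi(\mathbf Z)\|^2<\infty$.

Finally, let $0<|r_{j\ell}|<1$ and $\beta_n=n\sqrt{\sigma_n}$. By (10) and (F2), $nP(|D|>\varepsilon\beta_n)\to0$ for all $\varepsilon>0$. Since $n\sigma_n=o(\beta_n)$, (F2) gives the same for $\psi_{j\ell}(\mathbf Z)$. The forms $z_j^2-z_\ell^2$ and $\psi_{j\ell}$ have no common nontrivial zero in the plane, so
$$z_j^2+z_\ell^2\le K\{|z_j^2-z_\ell^2|+|\psi_{j\ell}(\mathbf z)|\}$$
for some $K$. This proves (B2) in both situations. ∎

*Proof of Corollary 3.4.* Sufficiency follows from Corollary 3.3. Conversely, fix $i\ne i'$. The difference of the independent vectors $\sqrt N(\widehat{\mathbf r}_i-\mathbf r_i)$ and $\sqrt N(\widehat{\mathbf r}_{i'}-\mathbf r_{i'})$ has a normal limit. Each of them is therefore tight after centring at its componentwise medians. By Cramér's decomposition theorem, all its limit points are normal. With (A1) and the assumption on $n_i$, this is condition 1 of Corollary 3.3. ∎

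*Proof of Theorem 4.1.* Let $\sigma_{i,n}$ be the norming of group $i$, with $\sigma_{i,n}=n^{-1/2}$ in case 2. Put $\sigma^*=\max_i\sigma_{i,n_i}$. By passing to subsequences, we may assume $\sigma_{i,n_i}/\sigma^*\to\omega_i$.

Let $\Omega_i=C_i\Lambda_iC_i^\top$ in case 1 and $\Omega_i=\operatorname{Cov}(C_i\psi_{R_i}(\mathbf Z_{i1}))$ in case 2. Then $\Omega=\sum_i\omega_i^2\Omega_i\neq0$, because some $\omega_i$ equals one, and in case 2 all $\omega_i$ are positive.

Lemma A.5 applies to all pairs, in case 1 because of Theorem 3.2. Its first two assertions, together with (F1) or the law of large numbers, give
$$C(\widehat{\mathbf r}-\mathbf r)/\sigma^*\xrightarrow{\mathcal D}\mathbf G_0\sim\mathcal N(\mathbf 0,\Omega),\qquad\widehat\Omega/\sigma^{*2}\xrightarrow{\mathcal P}\Omega .$$
So the $ATS$ under $\mathcal H_0$ and, conditionally in probability, its Monte-Carlo version both converge to $\|\mathbf G_0\|^2/\operatorname{tr}\Omega$.

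The Taylor-based version has the same conditional limit, since $n_i^{-1}f_i(\mathbf Y_i)=o_P(\sigma^*)$ by Lemma A.5. The bootstrap trace, divided by $\operatorname{tr}\widehat\Omega$, is conditionally a convex combination of variables $\chi^2_{n_i-1}/(n_i-1)$, and so it tends to one. The limit distribution function is continuous and strictly increasing on $(0,\infty)$. Hence all three critical values converge to its $(1-\alpha)$-quantile. ∎

*Proof of Theorem 5.1.* In part 1, compactness gives $\|C_i\psi_{R_i}(\mathbf z)\|\ge c\|\mathbf z\|^2$ for some $c>0$. If the fourth moment is infinite, some component of $C_i\psi_{R_i}(\mathbf Z_{i1})$ therefore has infinite variance. The corresponding component of $C_i\widehat{\mathbf r}_i$ is a smooth function of the mean of $(\mathbf Z_{ik},\mathbf Z_{ik}\mathbf Z_{ik}^\top)$. Lemma A.1, applied conditionally on the other groups, excludes tightness.

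In part 2, let $C_i\psi_{R_i}(\mathbf z)=\mathbf 0$ with $\mathbf z\ne\mathbf 0$, and put $\mathbf Z_{i1}=\eta\mathbf z+\boldsymbol\xi$. Here $\eta$ is a small positive multiple of a $t_3$ variable, and $\boldsymbol\xi$ is independent and centred normal with the positive definite covariance matrix $R_i-\operatorname{Var}(\eta)\mathbf z\mathbf z^\top$. Let the other groups be normal.

All densities are positive, and group $i$ has tails of order $x^{-3}$. The coefficient of $\eta^2$ in $C_i\psi_{R_i}(\mathbf Z_{i1})$ vanishes, so this vector is square integrable. The polynomials $\psi_{j\ell}$ are linearly independent and $C\ne0$. Hence the sum in case 2 of Theorem 4.1 is positive. ∎

*Proof of Lemma 5.2.* If $z_j\ne0=z_\ell$, then $\psi_{j\ell}(\mathbf z)=0$ means $r_{j\ell}=0$. If both entries are nonzero, it means
$$r_{j\ell}=\frac{2z_jz_\ell}{z_j^2+z_\ell^2}\ne0 .$$
So the support of a nonzero solution is the index set of a block, and writing $z_j=e_j\exp(t_j)$ gives (2). Conversely, this choice on a block of the form (2), extended by zeros, is a solution. ∎
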